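# A Depth Hierarchy for Circuits of LLM Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Calls to a language model can run in parallel, so the latency of a classification circuit is governed by its *depth*, the number of rounds of calls. Khalaf et al. (2026) showed that when prompt difficulty has tail exponent $\alpha<1$, the optimal error at cost $C$ is of order $C^{-\alpha/(1-\alpha)}$. Their circuit knows how difficult each prompt is. How deep must a circuit be if it has to find this out? We show that depth $k$ gives error of order $C^{-(\alpha+\alpha^2+\cdots+\alpha^k)}$, so each round contributes one term of the geometric series for their exponent. More generally, we determine the cost–error frontier for every doubling difficulty distribution, up to constants independent of the depth. Matching the known-difficulty cost at error $\varepsilon$ within a constant factor takes depth of order $\log\log(1/\varepsilon)$ for every $\alpha\neq1$, but $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ at $\alpha=1$. At each fixed depth we also find the exact leading constant and the optimal division of the budget.

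## 1 Introduction

An LLM classifier may answer the same prompt differently on different calls. Khalaf et al. (2026) treat each classifier as a noisy instrument and study *circuits*, which query instruments in rounds and then predict a label. They relate the error $\mathsf E$ of the best circuit to its average cost $C$ through $I$, the information per unit cost of the best instrument on a prompt. If $\Pr(I\le r)\asymp r^\alpha$ across prompts, their Corollary 1 gives

$$
\mathsf E\asymp C^{-\alpha/(1-\alpha)}\ \ (\alpha<1),\qquad -\log\mathsf E\asymp\sqrt C\ \ (\alpha=1),\qquad -\log\mathsf E\asymp C\ \ (\alpha>1). \tag{1}
$$

Rounds play no part in these laws. Their objective charges only for queries, and their scaling analysis gives the circuit each instrument's accuracy on the prompt. A deployed circuit often learns that a prompt is hard only by seeing its calls disagree, and acting on that observation takes another round. This leads to our question:

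> *How does the cost–error trade-off of a circuit depend on its depth?*

A rough calculation suggests an answer. A vote of size $C$ leaves a fraction $C^{-\alpha}$ of prompts unresolved. A second round can afford $C^{1+\alpha}$ calls on each of these, which leaves a fraction $C^{-\alpha-\alpha^2}$. After $k$ rounds the exponent is

$$
\beta_k=\alpha+\alpha^2+\cdots+\alpha^k .
$$

Similar recursions are familiar from multistage sampling and batched bandits (Hald and Keiding, 1969, 1972; Perchet et al., 2016). However, the calculation pretends that the circuit can see which prompts are resolved. A cascade that makes this decision from noisy votes loses a power of $\log C$. We show that varying the size of the next batch removes the loss, and that constant factors need not accumulate from round to round.

**Contributions.**

- **The frontier at every depth.** Up to constants independent of depth, the optimal cost is the known-difficulty cost plus the value of a noiseless search problem (Theorem 1).
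- **Scaling laws and a critical exponent.** We obtain the joint dependence of cost on depth and error, and the depth needed to recover (1). That depth is largest at $\alpha=1$, by an almost exponential margin (Corollaries 1 and 2).
- **Exact constants and allocation.** At fixed depth we find the exact asymptotics of the optimal error. When accuracies vary independently across instruments, each instrument's share of the budget does not depend on its price (Theorem 2). Cascades are worse by an unbounded factor at every depth $k\ge2$ (Proposition 2).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Problem Formulation

There are $d$ instruments, with query costs $c=(c_1,\dots,c_d)\in(0,\infty)^d$. A random prompt has a label $Y$, uniform on $\{\pm1\}$, and an independent vector of *margins* $\theta\in[0,1)^d\setminus\{0\}$. A query to instrument $i$ returns $Y$ with probability $(1+\theta_i)/2$ and $-Y$ otherwise. Queries may be repeated and are independent given $(Y,\theta)$.

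This is the response model behind (1), except that the circuit knows only the distribution of $\theta$. The coordinates of $\theta$ may be dependent.

**Definition 1 (Depth).** A circuit of *depth $k$* runs at most $k$ rounds. In each round it chooses how many times to query each instrument, using earlier responses and internal randomness. A *cascade* is a circuit whose batches are fixed in advance: it queries the first batch, and afterwards decides only when to stop and what to predict. An *informed* circuit is also told $\theta$.

Error and cost are averaged over prompts and responses. Let $\mathsf E_k(C)$ be the infimum of the error of depth-$k$ circuits with cost at most $C$. Let $\mathsf C_k(\varepsilon)$ be the infimum of their cost at error at most $\varepsilon$. Define $\mathsf C^\star(\varepsilon)$ likewise for informed circuits of unlimited depth.

We define the *difficulty* of a prompt and its tail by

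$$
D=\Big(\frac1d\sum_i\theta_i\Big)^{-2}\ge1,\qquad G(n)=\Pr(D\ge n).
$$

Thus $1/D\le\max_i\theta_i^2\le d^2/D$. The information rate $I=\max_i c_i^{-1}\theta_i\log\frac{1+\theta_i}{1-\theta_i}$ is of order $1/D$ on hard prompts. The tail condition in (1) is therefore equivalent to $G(n)\asymp n^{-\alpha}$ for $n\ge1$. Our main theorem needs less.

**Assumption 1 (Doubling).** There is $\kappa<\infty$ such that $G(n)\le\kappa G(2n)$ for all $n>0$.

**Remark 1.** Theorem 1 and its corollaries remain true if we only assume that $\Pr(Y=1\mid\theta)$ is bounded away from $0$ and $1$, with constants that also depend on this bound. The law of $(Y,\theta)$ is then within constant factors of the one above, and so are the error and cost of every circuit.

## 3 Optimizing Circuits of Bounded Depth

### 3.1 Confirmation and search

To reach error of order $G(N)$, a circuit must resolve most prompts of difficulty below $N$. Two costs arise.

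The first is paid even by an informed circuit, which spends about $D\log(N/D)$ calls on such a prompt. We define the *confirmation cost* by

$$
\mathsf J(N)=\mathbb E\,\phi_N(D),\qquad \phi_N(x)=(x\wedge N)\log\frac{eN}{x\wedge N}.
$$

The function $\phi_N$ is concave and nondecreasing, with $\phi_N(0)=0$.

The second is the cost of finding the scale of $D$. Consider a noiseless game in which a bid of $n$ costs $n$ and succeeds when $n>D$. The *search cost* is the least expected payment for at most $k$ bids ending at $N$:

$$
\mathsf S_k(N)=\inf\Big\{\sum_{j=1}^l n_jG(n_{j-1}):\ l\le k,\ \ n_0=0,\ \ 1\le n_1\le\dots\le n_l=N\Big\}.
$$

### 3.2 Generating a circuit from a sequence of bids

Fix bids $1\le n_1\le\dots\le n_k=N$ and a parameter $B\ge1$. A *sweep* queries every instrument once and averages the responses. Set $h(m)=2B\log(eN/m)$, $W_0=0$ and $m_1=\lceil n_1\rceil$. Round $j$ proceeds as follows.

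1. Run $m_j$ fresh sweeps. Let $\xi_j$ be their sum divided by $\sqrt{m_j}$.
2. If $j=k$, or $m_j\ge N$, or $\xi_j^2\ge h(m_j)$, stop and predict the sign of $\xi_j$.
3. Otherwise set

$$
W_j=(W_{j-1}+\xi_j^2-18)_+,\qquad F_j=256B\,\frac{m_jh(m_j)}{1+\xi_j^2},\qquad m_{j+1}=\Big\lceil\max\big\{n_{j+1}e^{-W_j/(16B)},\,F_j\big\}\Big\rceil .
$$

Moderate evidence that a prompt is easy discounts the next bid without cancelling it. On hard prompts $W_j$ drifts back to zero, so mistaken discounts do not build up. The term $F_j$ is large enough to confirm the label if the current estimate of the difficulty is right.

**Proposition 1 (Guarantee on each prompt).** On a prompt of difficulty $D$, this circuit errs with probability at most $K_B\min\{1,(D/N)^B\}$. Its expected number of sweeps is at most

$$
K_B\Big(\phi_N(D)+n_1+\sum_{j=2}^k n_j\min\{1,(D/n_{j-1})^B\}\Big).
$$

The constant $K_B$ depends only on $B$.

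## 4 Analysis of the Optimal Circuit

### 4.1 Fundamental limits at every depth

**Theorem 1 (Depth, cost and error).** Under Assumption 1 there is a constant $K$, depending only on $\kappa$, $d$ and $c$, such that the following hold for all $k\ge1$ and $N\ge1$.

1. Some depth-$k$ circuit has error at most $KG(N)$ and cost at most $K(\mathsf J(N)+\mathsf S_k(N))$.
2. Every depth-$k$ circuit with error at most $G(N)/K$ has cost at least $(\mathsf J(N)+\mathsf S_k(N))/K$.

For informed circuits both statements hold with $\mathsf S_k$ deleted, the first at depth one and the second at unlimited depth.

> **What does depth buy?** Up to constant factors, depth serves only to find out how hard the prompt is. It does so at the same cost as if a verifier announced after each round whether the batch had been large enough.

### 4.2 Scaling laws

Write $L=\log(1/\varepsilon)$.

**Corollary 1 (Scaling law at depth $k$).** Suppose $G(n)\asymp n^{-\alpha}$ with $\alpha>0$. For all small $\varepsilon$, with constants independent of $k$,

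$$
\mathsf C_k(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-1/\beta_k}, & \alpha<1,\\
k\,\varepsilon^{-1/k}+L^2, & \alpha=1,\ k\le L,\\
\varepsilon^{-1/\beta_k}+L, & \alpha>1.
\end{cases}
$$

For $\alpha=1$ and $k>L$ the order is $L^2$. In particular, $\mathsf E_k(C)\asymp C^{-\beta_k}$ for each fixed $k$.

No fixed depth attains any of the three laws in (1). To measure the depth they require, fix a sufficiently large constant $K$, and let $k^\star(\varepsilon)$ be the least $k$ with $\mathsf C_k(\varepsilon)\le K\mathsf C^\star(\varepsilon)$.

**Corollary 2 (Depth needed to match an informed circuit).** Under the same tail condition, as $\varepsilon\downarrow0$,

$$
k^\star(\varepsilon)=
\begin{cases}
\log_{1/\alpha}L+O(1), & \alpha<1,\\
(1+o(1))\,L/\log L, & \alpha=1,\\
\log_\alpha(L/\log L)+O(1), & \alpha>1.
\end{cases}
$$

For $\alpha<1$ an informed circuit spends mostly on the hardest prompts it attempts, and for $\alpha>1$ mostly on the easiest. In either case the other scales can be crossed in long jumps. At $\alpha=1$ its spending is spread over all scales, so long jumps are expensive throughout.

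### 4.3 Exact constants and allocation

Exact asymptotics require a limit for the distribution of small margins.

**Assumption 2 (Regular tail).** For some $\alpha>0$, as $n\to\infty$ through the reals, the measures $\mu_n=n^\alpha\Pr(\sqrt n\,\theta\in\cdot)$ converge vaguely on $[0,\infty)^d$ to a nonzero, locally finite measure $\mu$.

For example, suppose the margins are independent and $\Pr(\theta_i^2\le r)/r^{\alpha_i}$ has a positive finite limit as $r\downarrow0$, where $\alpha_i>0$. Then Assumption 2 holds with $\alpha=\sum_i\alpha_i$. We call this the *independent case*.

For $u\in[0,\infty)^d$ and $w\in\mathbb R^d$, define

$$
g(u,w)=\int e^{\,t\cdot w-\frac12\sum_iu_it_i^2}\,\mu(dt)\in(0,\infty],\qquad \bar g(u,w)=\tfrac12\big(g(u,w)+g(u,-w)\big).
$$

Put $s_r=1+\alpha+\dots+\alpha^r$ and $\gamma_r=\alpha^r/s_r$ for $r\ge0$. With $w\sim\mathcal N(0,\operatorname{diag}u)$, let

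$$
H_0(u)=\tfrac12\,\mathbb E\min\{g(u,w),g(u,-w)\},\qquad H_r(u)=\mathbb E\big[\bar g(u,w)^{\gamma_r}\big]\quad(r\ge1),
$$

and let $H_r=\inf\{H_r(u):c\cdot u=1\}$.

**Theorem 2 (Exact law at fixed depth).** Under Assumption 2, for each $k\ge1$,

$$
\lim_{C\to\infty}C^{\beta_k}\,\mathsf E_k(C)=\Lambda_k:=\prod_{r=0}^{k-1}H_r^{\,s_r}\Big(\frac{\beta_k}{\alpha^{r+1}}\Big)^{\alpha^{r+1}}\in(0,\infty).
$$

Every family of circuits attaining this limit has expected cost $(p_j+o(1))C$ in round $j$, where $p_j=\alpha^{k-j+1}/\beta_k$. In the independent case, a fraction $\alpha_i/\alpha+o(1)$ of that cost goes to instrument $i$.

> **Which instruments does the circuit use?** On a given prompt, an informed circuit concentrates on the instruments with the best information rate (Khalaf et al., 2026, Proposition 5). With hidden independent margins and fixed depth, the optimal circuit funds every instrument in proportion to its tail exponent, whatever the prices.

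The proof also identifies a rule that approaches the optimum. With $r$ rounds left, the next batch is proportional to the $(1-\gamma_r)$-th power of the Bayes factor in favor of "the responses are pure noise". The rule is truncated at extreme responses. A circuit that can only stop or continue does strictly worse.

**Proposition 2 (Cascades).** If $G(n)\asymp n^{-\alpha}$ and $k$ is fixed, the least error of a depth-$k$ cascade with cost at most $C$ is of order $C^{-\beta_k}(\log C)^{\beta_k-\alpha}$.

## 5 Examples

Suppose the $d$ accuracies are independent and uniform on $[1/2,1)$. Then $\alpha=d/2$, and the corollaries give the following orders.

| Instruments | Error at depth 1 | Depth 2 | Depth 3 | Depth needed for (1) |
|---|---|---|---|---|
| 1 | $C^{-1/2}$ | $C^{-3/4}$ | $C^{-7/8}$ | $\log_2L+O(1)$ |
| 2 | $C^{-1}$ | $C^{-2}$ | $C^{-3}$ | $(1+o(1))L/\log L$ |
| 3 | $C^{-3/2}$ | $C^{-15/4}$ | $C^{-57/8}$ | $\log_{3/2}(L/\log L)+O(1)$ |

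The critical case therefore already occurs for a pair of such instruments.

For one instrument of unit cost, $\mu$ is Lebesgue measure and $\bar g(1,w)=\sqrt{\pi/2}\,e^{w^2/2}$. Hence $H_0=(2\pi)^{-1/2}$ and $H_r=(\pi/2)^{\gamma_r/2}(1-\gamma_r)^{-1/2}$ for $r\ge1$. Theorem 2 gives

$$
\mathsf E_1(C)\sim(2\pi C)^{-1/2},\qquad \mathsf E_2(C)\sim\frac{3\sqrt3}{4\pi^{1/4}}\,C^{-3/4}.
$$

The limiting two-round rule makes $C/3$ calls and computes their standardized sum $\xi$. It then makes $\frac{4}{9\sqrt\pi}C^{3/2}e^{-\xi^2/3}$ further calls.

## 6 Conclusion

When difficulty has to be learned from the responses, depth determines the scaling exponent, and the whole frontier follows from the difficulty tail up to constants. As in (1), our analysis assumes symmetric errors, unlimited repetition, and instruments no worse than chance. We have not optimized the constants in Section 3.2 or tested that circuit on language models. Instruments that are systematically wrong on some prompts remain to be treated.

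## A Related Work

**Scaling laws for repeated LLM calls.** Circuits and the laws (1) are due to Khalaf et al. (2026). For one model and an exponential surrogate for the error, Feng et al. (2025) derive the exponent $\alpha$ for plain voting and $\alpha/(1-\alpha)$ for allocation with known margins. These are the two ends of our hierarchy. Wang et al. (2026) characterize the large-budget frontier when each prompt's accuracy curves are known, and Li et al. (2026) study sequential querying with known accuracies. Bouchard (2026) studies the depth of confidence-threshold cascades through optimality conditions and experiments. Khetan and Oh (2016) establish gains from adapting to hidden difficulty in crowdsourcing.

**Multistage tests.** The closest classical work is that of Hald and Keiding (1969, 1972) on Bayes sampling plans with a fixed number of stages. A smooth prior in their one-parameter setting corresponds to $\alpha=1/2$. We could not consult those papers directly, and we claim no priority for fixed-depth results with one instrument and a smooth prior. Our contribution is the frontier uniformly in depth, its critical case, and the exact law for general tails and pools.

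Lorden (1983) and Bartroff (2007) treat separated hypotheses with data-dependent stage sizes. The term $F_j$ uses their idea of sizing a stage so that it should finish the test. The boundary $h$ has the form used by Lai (1988) for fully sequential tests without an indifference zone. The recursion for $W_j$ is the CUSUM of Page (1954), and our lower bounds use mixture likelihood ratios as in Robbins (1970).

**Batched bandits and bidding.** Grids of the form $n_{j+1}=C\sqrt{n_j}$ and $\log\log$ batch counts appear in Perchet et al. (2016) and Gao et al. (2019), for minimax regret. Tao et al. (2019) and Tuynman and Degenne (2025) prove round lower bounds of the form $\log/\log\log$ for algorithms required to be efficient on every instance. We require efficiency only on average, and Corollary 2 shows that among power tails this behavior survives exactly at $\alpha=1$. The game defining $\mathsf S_k$ is a Bayesian form of online bidding (Chrobak et al., 2008).

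## B Proofs

### B.1 Proof of Proposition 1

**Preliminaries.** Constants in this subsection depend only on $B$. By symmetry take $Y=1$, and count ties as errors. Write

$$
t_j=m_j/D,\qquad \xi_j=\sqrt{t_j}+\zeta_j,\qquad \eta=1/(64B),
$$

with $\zeta_j=0$ if round $j$ is not run. By Hoeffding's lemma, $\zeta_j$ is $1$-sub-Gaussian given the past. Thus, conditionally, $\Pr(\pm\zeta_j\ge x)\le e^{-x^2/2}$ and $\mathbb Ee^{\zeta_j^2/4}\le\sqrt2$.

Call a round *continuing* if another round follows it. In such a round $h(m_j)\ge2$ and $1+\xi_j^2\le2h(m_j)$, so

$$
m_{j+1}\ge F_j\ge2m_j. \tag{2}
$$

Call round $i$ *clear* if $t_i\ge1+\zeta_i^2$. Then $1+\xi_i^2\le1+2t_i+2\zeta_i^2\le4t_i$, so every later round $j$ satisfies

$$
t_j\ge F_i/D\ge h(m_i)/\eta. \tag{3}
$$

**Lemma 1 (Batches are rarely too small).** For every $j\le k$,

$$
\mathbb E\big[e^{-\eta t_j};\ \text{round $j$ is run}\big]\lesssim\min\{1,(D/n_j)^B\}.
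$$

*Proof.* Suppose some round $i<j$ is clear. By (2) and (3),

$$
e^{-\eta t_j}\le e^{-\eta t_i/2}e^{-h(m_i)/2}\le e^{-\eta t_i/2}\,t_i^B\,(D/N)^B\lesssim(D/n_j)^B.
$$

Otherwise $\xi_i^2\le2+4\zeta_i^2$ for all $i<j$. Hence $W_{j-1}\le\widetilde W_{j-1}$, where $\widetilde W_0=0$ and $\widetilde W_i=(\widetilde W_{i-1}+4\zeta_i^2-16)_+$. In this case

$$
e^{-\eta t_j}\lesssim t_j^{-B}\le(D/n_j)^Be^{\widetilde W_{j-1}/16}.
$$

Finally, $\mathbb Ee^{\widetilde W_i/16}\le1+(\sqrt2/e)\,\mathbb Ee^{\widetilde W_{i-1}/16}$. By induction these expectations are all at most $3$. ∎

**Error.** Given the past, the sign of $\xi_k$ is wrong with probability at most $e^{-t_k/2}$. By Lemma 1, round $k$ contributes $O((D/N)^B)$ to the error.

For $j<k$, the conditional probability of stopping with the wrong sign is at most

$$
(m_j/N)^Be^{-t_j/2}=(D/N)^B\,t_j^Be^{-t_j/2}.
$$

This is immediate if $m_j\ge N$. Otherwise it holds because a wrong stop requires $\zeta_j\le-\sqrt{t_j}-\sqrt{h(m_j)}$. By (2), $\sum_jt_j^Be^{-t_j/2}=O(1)$ on every path. This proves the error bound.

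**Cost.** We have $m_1\le2n_1$ and $m_{j+1}\le n_{j+1}e^{-4\eta W_j}+2F_j$. Use $W_j\ge\xi_j^2-18$ and split on whether $\zeta_j\ge-\sqrt{t_j}/2$. This gives

$$
\mathbb E[e^{-4\eta W_j}\mid\text{past}]\lesssim e^{-\eta t_j}+e^{-t_j/8}\le2e^{-\eta t_j}.
$$

By Lemma 1, these terms contribute the sum in the proposition. It remains to show that $\mathbb E\sum F_j\lesssim\phi_N(D)$, where the sum is over continuing rounds.

First consider continuing rounds with $t_j\le4$. They have $F_j\lesssim\phi_N(m_j)$ and $m_j\le x:=4D\wedge N$. By (2), their total is at most a constant times

$$
\sum_{r\ge0}\phi_N(2^{-r}x)\le\sum_{r\ge0}2^{-r}(1+r)\,\phi_N(x)\lesssim\phi_N(D).
$$

Now consider continuing rounds with $t_j>4$. Here $D<m_j<N$, so

$$
F_j\lesssim\phi_N(D)\,\frac{t_j}{1+\xi_j^2}.
$$

The outcome $|\zeta_j|>\sqrt{t_j}/2$ contributes at most $2t_je^{-t_j/8}$ to the conditional mean of the last fraction. These contributions sum to $O(1)$ by (2).

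If instead $|\zeta_j|\le\sqrt{t_j}/2$, the fraction is at most $4$ and the round is clear. There is at most one continuing round of this kind. Indeed, if $i<j$ were two, (3) would give $\xi_j^2\ge t_j/4\ge h(m_i)\ge h(m_j)$, and the circuit would stop at round $j$. ∎

### B.2 Proof of Theorem 1

Constants in this subsection depend only on $\kappa$, $d$ and $c$.

**Upper bounds.** Put $A=\log_2\kappa$ and $B=\max\{1,2A\}$. Doubling gives $G(xn)\le\kappa x^{-A}G(n)$ for $0<x\le1$. Therefore

$$
\mathbb E\min\{1,(D/n)^B\}=\int_0^1G(ny^{1/B})\,dy\le2\kappa G(n).
$$

Averaging Proposition 1, applied to nearly optimal bids, proves part 1. An informed circuit instead runs $\lceil2BD\log(N/D)\rceil$ sweeps if $D<N$ and guesses otherwise. It uses $O(\phi_N(D))$ sweeps and errs with probability at most $\min\{1,(D/N)^B\}$.

**A change of measure.** Let $P_\vartheta$ be the law of the transcript, including internal randomness, when $Y\theta=\vartheta$. Under $P_0$ all responses are fair coins. The first $j$ rounds have likelihood ratio $\ell_j(\vartheta)=\prod(1+\vartheta_iX)$ with respect to $P_0$. The product runs over the queries made, with $i$ the instrument and $X$ its response.

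Let $M_j^\pm$ be the average of $\ell_j(\pm\theta)$ over the law of $\theta$, and put $M_j=(M_j^++M_j^-)/2$. Let $\boldsymbol m_j$ be the vector of query counts in round $j$, and let $T_j$ be the total number of queries in the first $j$ rounds. Since $\boldsymbol m_j$ is chosen before round $j$, the cost and error satisfy

$$
\mathsf C=\sum_{j=1}^k\mathbb E_0[M_{j-1}\,c\cdot\boldsymbol m_j],\qquad \mathsf E\ge\tfrac12\,\mathbb E_0\min\{M_k^+,M_k^-\}. \tag{4}
$$

**Lemma 2 (Comparison with pure noise).** For every depth-$k$ circuit, every $j\le k$ and every $n\ge1$,

$$
M_j\ge\tfrac12G(2d^2T_j),\qquad \mathsf E\ge\tfrac18\,P_0(T_k\le n)^2\,G(2d^2n).
$$

*Proof.* If $D\ge2d^2T_j$, then

$$
\ell_j(\theta)\ell_j(-\theta)=\prod(1-\theta_i^2)\ge1-T_jd^2/D\ge\tfrac12.
$$

The first claim follows by the AM–GM inequality.

For the second, fix $\theta$ with $D\ge2d^2n$. For any event $V\subseteq\{T_k\le n\}$, the same bound and Cauchy–Schwarz give $P_0(V)^2\le2P_\theta(V)P_{-\theta}(V)$. Apply this to $V_\pm=\{T_k\le n,\ \text{prediction}=\pm1\}$. The error given $\theta$ is at least

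$$
\tfrac14\big(P_0(V_+)^2+P_0(V_-)^2\big)\ge\tfrac18P_0(T_k\le n)^2 .
$$

Averaging over $\theta$ completes the proof. ∎

**The search cost is necessary.** Suppose $\mathsf E\le G(N)/K$ with $K$ large. Lemma 2, doubling and (4) give

$$
P_0(T_k>2N)\ge\tfrac12,\qquad \mathsf C\gtrsim\mathbb E_0\sum_jG(T_{j-1})(T_j-T_{j-1}).
$$

Consider a path with $T_k>2N$. Put $j_0=0$, and let $j_r$ be the first round with $T_{j_r}\ge\max\{1,2T_{j_{r-1}}\}$. End at the first $l$ with $T_{j_l}\ge N$. These rounds exist because $T_k>2N$, and $l\le k$.

For $j_{r-1}<j\le j_r$ we have $T_{j-1}\le2T_{j_{r-1}}$, and the increments over these rounds total at least $T_{j_r}/2$. The sum on this path is therefore at least

$$
\frac1{2\kappa}\sum_{r=1}^lT_{j_r}G(T_{j_{r-1}})\ge\frac{\mathsf S_k(N)}{2\kappa}.
$$

Thus $\mathsf C\gtrsim\mathsf S_k(N)$.

**The confirmation cost is necessary.** Here the circuit may be informed and of unlimited depth. Given $\theta$, let $\epsilon_\theta$ be its error and $\nu_i$ its expected number of queries to instrument $i$. The chain rule and the Bretagnolle–Huber inequality give

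$$
\sum_i\nu_i\,\theta_i\log\frac{1+\theta_i}{1-\theta_i}\ge\log\frac1{4\epsilon_\theta}
$$

whenever the $\nu_i$ are finite (Khalaf et al., 2026, Lemma 1).

If $D\ge D_0:=4d^2$, then every $\theta_i\le1/2$, and the coefficient of $\nu_i$ is at most $3\theta_i^2\le3d^2/D$. With $x=D\wedge N$, it follows that

$$
3d^2\sum_i\nu_i\ge x\log\frac1{4\epsilon_\theta}\ge\phi_N(D)-4N\epsilon_\theta .
$$

The last step is $\log y\le y-1$ at $y=4N\epsilon_\theta/x$. Integrate over $\{D\ge D_0\}$. Since $\phi_N$ is nondecreasing,

$$
\frac{3d^2}{\min_ic_i}\,\mathsf C\ge G(D_0)\,\mathsf J(N)-4N\mathsf E .
$$

Now $G(D_0)\gtrsim1$ by doubling, and $\mathsf J(N)\ge NG(N)\ge KN\mathsf E$. For large $K$ this yields $\mathsf C\gtrsim\mathsf J(N)$. ∎

### B.3 Proofs of the scaling laws

*Proof of Corollary 1.* Since $\mathsf J(N)=\int_0^NG(n)\log(N/n)\,dn$, its order is $N^{1-\alpha}$, $\log^2N$ or $\log N$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

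For positive $n_1,\dots,n_l$, put $x_1=n_1$ and $x_j=n_jn_{j-1}^{-\alpha}$. Then

$$
\prod_{j=1}^lx_j^{\alpha^{l-j+1}}=n_l^\alpha. \tag{5}
$$

Admissible bids have payment of order $\sum_jx_j$. By (5), this sum is at least $N^{\alpha/\beta_l}\ge N^{\alpha/\beta_k}$. When $\alpha=1$, it is at least $lN^{1/l}$ by AM–GM.

Conversely, take $x_j=Xp_j$, where $p_j=\alpha^{k-j+1}/\beta_k$ and $X=N^{\alpha/\beta_k}\prod_jp_j^{-p_j}$. The resulting sequence has $n_k=N$ by (5), and $\sum_jn_jG(n_{j-1})\lesssim X$. To make it admissible, keep the terms that are at least $1$ and exceed all earlier terms. End at the first of these that is at least $N$, and replace it by $N$. This does not increase the payment.

The product $\prod_jp_j^{-p_j}$ equals $k$ if $\alpha=1$. Otherwise it is bounded in $k$, because its logarithm is the entropy of a truncated geometric distribution with fixed ratio. Hence

$$
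\mathsf S_k(N)\asymp N^{\alpha/\beta_k}\quad(\alpha\ne1),\qquad \mathsf S_k(N)\asymp\min_{l\le k}\,lN^{1/l}\quad(\alpha=1).
$$

Apply each part of Theorem 1 with a suitable $N\asymp\varepsilon^{-1/\alpha}$. The exponents of $N$ above are at most $1$, so all constants remain uniform in $k$. For $\alpha<1$, the search term dominates because $\beta_k<\alpha/(1-\alpha)$. For $\alpha=1$, the function $le^{L/l}$ decreases on $l\le L$ and is $O(L)$ at $l=\lfloor L\rfloor$. ∎

*Proof of Corollary 2.* By Theorem 1, $\mathsf C^\star(\varepsilon)$ has order $\varepsilon^{-(1-\alpha)/\alpha}$, $L^2$ or $L$ in the three cases.

For $\alpha<1$, the ratio $\mathsf C_k/\mathsf C^\star$ has order $\exp\big(\frac{1-\alpha}{\alpha}\cdot\frac{\alpha^kL}{1-\alpha^k}\big)$. It is bounded exactly when $\alpha^kL=O(1)$.

For $\alpha=1$, the choice $k=\lceil L/\log L\rceil$ gives $ke^{L/k}\le L^2$. If $k\le(1-\delta)L/\log L$ for a fixed $\delta\in(0,1)$, monotonicity gives $ke^{L/k}\gtrsim L^{1+1/(1-\delta)}/\log L$, which is not $O(L^2)$.

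For $\alpha>1$, the condition $\beta_k\ge L/\log L$ is sufficient and $\beta_k\ge L/(\log L+O(1))$ is necessary. Since $\beta_k\asymp\alpha^k$, the claim follows. ∎

### B.4 Proof of Theorem 2

We pass to a Gaussian problem, solve it with Hölder's inequality, and transfer the solution back. Products and square roots of vectors are taken coordinatewise.

**Preliminaries.** Assumption 2 implies $\mu(xV)=x^{2\alpha}\mu(V)$ for $x>0$ and $G(n)\asymp n^{-\alpha}$. It also gives, uniformly in $n$ and $y$,

$$
\mu_n(|t|^2\le y)\lesssim y^\alpha. \tag{6}
$$

By homogeneity, $g(bu,\sqrt b\,w)=b^{-\alpha}g(u,w)$ and $H_r(bu)=b^{-\alpha\gamma_r}H_r(u)$ for $b>0$. For a standard Gaussian vector $\xi$ and any $\psi\ge0$, shifting the Gaussian gives

$$
\mathbb E[\psi(\xi)\,g(v,\sqrt v\,\xi)]=\int\mathbb E\,\psi(\xi+\sqrt v\,t)\,\mu(dt). \tag{7}
$$

Let $v$ have positive coordinates. Then $g(v,\sqrt v\,\xi)\lesssim(1+|\xi|)^{2\alpha}e^{|\xi|^2/2}$. Since $\gamma_r<1$ for $r\ge1$, this gives $H_r(v)<\infty$.

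Define the *largest-coordinate rule* to predict the sign of the coordinate of greatest absolute value. It is correct whenever the mean vector is nonzero and nonnegative, and the noise has norm at most $1/(3\sqrt d)$ times the norm of the mean. So (7) is finite when $\psi$ indicates its error. This quantity bounds $H_0(v)$ from above.

Increasing $u$ multiplies the integrand of $g$ by an independent factor of mean one. By Jensen's inequality, $H_r(u)$ is therefore nonincreasing in each coordinate. Together with homogeneity, this shows that $0<H_r<\infty$ and that the infimum can be approached by vectors with positive coordinates.

**Step 1: the Gaussian limit.** Put $N_0=1$ and $N_j=CN_{j-1}^\alpha$. Then $N_j/N_{j-1}=C^{\alpha^{j-1}}\to\infty$ and $N_k^\alpha=C^{\beta_k}$. Take circuits of cost at most $C$, along a sequence $C\to\infty$ on which $C^{\beta_k}\mathsf E$ has a finite limit.

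By (4) and Lemma 2, $\mathbb E_0[G(T_{j-1})(T_j-T_{j-1})]=O(C)$. Markov's inequality and induction on $j$ show that $T_j/N_j$ is tight under $P_0$. Let $\boldsymbol\sigma_j$ be the vector of response sums in round $j$. Along a subsequence,

$$
(\boldsymbol m_j/N_j,\ \boldsymbol\sigma_j/\sqrt{N_j})_{j\le k}\ \Rightarrow\ (u_j,w_j)_{j\le k}.
$$

Given $\boldsymbol m_j$, the characteristic function of $\boldsymbol\sigma_j/\sqrt{N_j}$ at $y$ is $\prod_i\cos(y_i/\sqrt{N_j})^{m_{j,i}}$. Hence $w_j\sim\mathcal N(0,\operatorname{diag}u_j)$ given $u_j$.

By Skorokhod representation, take the convergence to be almost sure. Earlier rounds are negligible on the scale $N_j$, so

$$
\ell_j(\pm t/\sqrt{N_j})\to\exp\Big(\pm t\cdot w_j-\tfrac12\sum_iu_{j,i}t_i^2\Big)
$$

locally uniformly in $t$. Vague convergence gives $\liminf N_j^\alpha M_j^\pm\ge g(u_j,\pm w_j)$.

Write $\bar g_j=\bar g(u_j,w_j)$, $\bar g_0=1$ and $b_j=c\cdot u_j$. Fatou's lemma in (4), with the convention $0\cdot\infty=0$, yields

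$$
\liminf C^{-1}\,\mathbb E_0[M_{j-1}c_im_{j,i}]\ge\mathbb E[\bar g_{j-1}c_iu_{j,i}],\qquad \lim C^{\beta_k}\mathsf E\ge\mathcal E:=\mathbb E\,H_0(u_k). \tag{8}
$$

In particular, the numbers $x_j=\mathbb E[\bar g_{j-1}b_j]$ sum to at most $1$.

Note that $g(0,0)=\infty$. Since $\mathcal E<\infty$, we have $b_k>0$ almost surely. Since each $x_j$ is finite, backward induction gives $b_j>0$ almost surely for all $j$.

**Step 2: the lower bound.** Put $A_j=\mathbb E\,b_j^{-\alpha\gamma_{k-j}}$. Conditioning on $u_j$ gives

$$
\mathcal E\ge H_0A_k,\qquad \mathbb E\,\bar g_j^{\,\gamma_{k-j}}\ge H_{k-j}A_j\quad(1\le j<k). \tag{9}
$$

Let $r=k-j$. Since $\gamma_{r+1}=\alpha\gamma_r(1-\gamma_{r+1})$,

$$
\bar g_{j-1}^{\,\gamma_{r+1}}=(\bar g_{j-1}b_j)^{\gamma_{r+1}}\,(b_j^{-\alpha\gamma_r})^{1-\gamma_{r+1}}.
$$

Apply Hölder's inequality and raise both sides to the power $s_{r+1}$:

$$
\big(\mathbb E\,\bar g_{j-1}^{\,\gamma_{r+1}}\big)^{s_{r+1}}\le x_j^{\alpha^{r+1}}A_j^{s_r}. \tag{10}
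$$

Alternating (9) and (10) for $j=k,\dots,1$ gives

$$
\mathcal E\ge\prod_{r=0}^{k-1}H_r^{s_r}\prod_{j=1}^kx_j^{-\alpha^{k-j+1}}\ge\Lambda_k. \tag{11}
$$

The last step is weighted AM–GM, with equality only when $x_j=p_j$ for every $j$.

**Step 3: allocation.** Suppose the circuits attain $\Lambda_k$. Then equality holds throughout for every subsequential limit. Thus $x_j=p_j$, and $u_j/b_j$ almost surely minimizes $H_{k-j}(\cdot)$ on $\{c\cdot u=1\}$. The lower bounds on cost in (8) now sum to $1$, so each is a limit.

In the independent case, $\mu$ is a product of measures with densities proportional to $t_i^{2\alpha_i-1}$. Rescaling each coordinate gives $H_r(u)=H_r(\mathbf 1)\prod_iu_i^{-\alpha_i\gamma_r}$. Its unique minimizer on $\{c\cdot u=1\}$ has $c_iu_i=\alpha_i/\alpha$.

**Step 4: attaining the Gaussian bound.** Choose positive vectors $v_j$ with $c\cdot v_j=1$ and $H_{k-j}(v_j)$ close to $H_{k-j}$. Let $\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors. For $j<k$, put $f_j(\xi)=\bar g(v_j,\sqrt{v_j}\,\xi)$ and $\rho_j=1-\gamma_{k-j}\in(0,1)$. Define

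$$
b_1=a_1,\qquad b_{j+1}=a_{j+1}\big(b_j^{-\alpha}f_j(\xi_j)\big)^{-\rho_j}, \tag{12}
$$

and set $u_j=b_jv_j$ and $w_j=\sqrt{u_j}\,\xi_j$.

Then $b_{j+1}=a_{j+1}\bar g_j^{-\rho_j}$, which is the equality case of (10). Each $A_j$ is a constant times $\prod_{i<j}\mathbb Ef_i(\xi_i)^{\gamma_{k-i}}$, and so is finite. We can therefore choose the constants $a_j$ successively to make $x_j=p_j$. Now $\mathcal E$ equals $\Lambda_k$ with each $H_r$ replaced by $H_r(v_{k-r})$.

We next truncate. In (12), replace $f_j$ by $\tilde f_j$, which equals $f_j$ on $\{|\xi|\le R\}$ and $(1+|\xi|^2)^{(\alpha+1)/\rho_j}$ elsewhere. For the modified rule,

$$
x_{j+1}=a_{j+1}A_j\,\mathbb E[f_j\tilde f_j^{-\rho_j}],\qquad \mathcal E=A_kH_0(v_k).
$$

As $R\to\infty$, these converge to their previous values. Indeed, $\mathbb E\tilde f_i^{\,\gamma_{k-i}}\to\mathbb Ef_i^{\gamma_{k-i}}$ by dominated convergence, and $\mathbb E[f_j(\xi)(1+|\xi|^2)^{-\alpha-1}]<\infty$ by (7).

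**Step 5: the circuit.** Fix $R$. In round $j$, query instrument $i$ exactly $\lceil N_jb_jv_{j,i}\rceil$ times. Let $\xi_j$ now denote the vector of response sums, each divided by the square root of its count. Compute $b_{j+1}$ by the truncated rule.

After round $j<k$, stop if $|\xi_j|>\log C$, and use the largest-coordinate rule. After round $k$, use that rule if $|\xi_k|>R$. Otherwise predict the sign of $g(v_k,\sqrt{v_k}\,\xi_k)-g(v_k,-\sqrt{v_k}\,\xi_k)$. This difference is continuous and strictly increasing in the direction $\mathbf 1$, so its zero set is Lebesgue null.

By symmetry take $Y=1$, counting ties as errors. A wrong early stop has probability at most $kd\,e^{-(\log C)^2/(2d)}=o(C^{-\beta_k})$.

Fix $j$. Let $\psi=\tilde f_j^{-\rho_j}$ if $j<k$, and let $\psi$ indicate a wrong final prediction if $j=k$. In both cases $\psi$ is bounded and almost everywhere continuous. For a batch with counts $\lceil nv_j\rceil$, sub-Gaussian tails give

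$$
\mathbb E[\psi(\xi)\mid\theta]\lesssim(1+n|\theta|^2)^{-\alpha-1}.
$$

Let $\Psi(n)=n^\alpha\mathbb E\psi(\xi)$, averaging also over $\theta$. By (6), prompts with $n|\theta|^2>y$ contribute $O(1/y)$ to $\Psi(n)$. The central limit theorem, locally uniformly in $\sqrt n\,\theta$, and Assumption 2 then show that $\Psi(n)\to\Psi$, where $\Psi$ is the quantity (7) with $v=v_j$.

We claim that for each real $q$,

$$
N_j^\alpha\,\mathbb E[b_j^q\,\psi(\xi_j);\ \text{round $j$ is run}]\ \longrightarrow\ \Psi\cdot\mathbb E\,b_j^{q-\alpha}, \tag{13}
$$

where the right side refers to the truncated Gaussian rule.

If round $j$ is run, then $b_1,\dots,b_j$ and their reciprocals are bounded by a power of $\log C$. Fix $0<\omega<\alpha^{j-1}$. By the tail bound just proved, prompts with $N_j|\theta|^2>C^\omega$ contribute $o(1)$, whatever the law of the earlier rounds.

For the remaining prompts, $N_{j-1}|\theta|^2\le C^{\omega-\alpha^{j-1}}$. Since all earlier scores have norm at most $\log C$, we get $\ell_{j-1}(\theta)=1+o(1)$ uniformly. The left side of (13) is therefore

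$$
(1+o(1))\,\mathbb E_0[b_j^{q-\alpha}\,\Psi(N_jb_j);\ \text{round $j$ is run}]+o(1).
$$

Here $N_jb_j\to\infty$ uniformly. Under $P_0$, round $j$ is run with probability tending to one, and the earlier scores are sub-Gaussian and converge jointly to independent Gaussians. Moreover, $b_j^{q-\alpha}$ is an almost everywhere continuous function of these scores, of polynomial growth. This proves (13).

Take $q=\alpha\rho_j$ in (13) for $j<k$. Since $N_{j+1}=CN_j^\alpha$, round $j+1$ costs at most $(x_{j+1}+o(1))C$. Round one costs $x_1C+O(1)$.

Take $q=0$ and $j=k$. Then $C^{\beta_k}\mathsf E\le A_k\Psi+o(1)$. On the left side of (7), the region $|\xi|\le R$ contributes at most $H_0(v_k)$ to $\Psi$. The remaining contribution tends to zero as $R\to\infty$, because (7) is finite for the largest-coordinate rule.

For every $\delta>0$, suitable $v_j$ and $R$ thus give cost at most $(1+\delta)C$ and error at most $(\Lambda_k+\delta)C^{-\beta_k}$ for all large $C$. Rescaling $C$ and letting $\delta\downarrow0$ completes the proof. ∎

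### B.5 Proof of Proposition 2

Put $\tilde N_1=C$ and $\tilde N_{j+1}=C(\tilde N_j/\log C)^\alpha$. Then $\tilde N_k^{-\alpha}=C^{-\beta_k}(\log C)^{\beta_k-\alpha}$.

**Upper bound.** Run $\lceil\tilde N_j\rceil$ sweeps in round $j$, and stop early if $\xi_j^2\ge2\beta_k\log C$. Predict the sign of the last score. Wrong early stops have total probability at most $kC^{-\beta_k}$, and the last round contributes error at most $\mathbb Ee^{-\tilde N_k/(2D)}\lesssim\tilde N_k^{-\alpha}$.

A prompt with $\tilde N_j/D\ge8\beta_k\log C$ continues past round $j$ with probability at most $e^{-\tilde N_j/(8D)}$. Hence round $j+1$ is run with probability $O((\tilde N_j/\log C)^{-\alpha})$, and the total cost is $O(C)$. Rescaling $C$ gives the upper bound.

**Lower bound.** Take a cascade of cost at most $C$. We may assume that its error is at most $\tilde N_k^{-\alpha}$. Let $n_j$ be the number of queries in its first $j$ batches. We show by induction that $n_j\lesssim\tilde N_j$, which is immediate for $j=1$.

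Suppose $j<k$ and $n_j\le n:=K\tilde N_j$ for a constant $K$. By Lemma 2, $P_0(T_k\le n)\le C^{-2\omega}$ for some fixed $\omega>0$ and all large $C$.

For $X=\pm1$ we have $(1+\vartheta X)^2=(1+\vartheta^2)\big(1+\frac{2\vartheta}{1+\vartheta^2}X\big)$, and the last factor is again a likelihood ratio. Consequently $\mathbb E_0[\ell_k(\pm\theta)^2;T_k\le n]\le e^{d^2n/D}$. By Cauchy–Schwarz,

$$
P_{\pm\theta}(T_k\le n)^2\le C^{-2\omega}e^{d^2n/D}\le C^{-\omega}\qquad\text{whenever } D\ge\frac{d^2n}{\omega\log C}.
$$

So round $j+1$ is reached with probability at least a constant times $(\tilde N_j/\log C)^{-\alpha}$. The budget forces $n_{j+1}-n_j\lesssim\tilde N_{j+1}$, which completes the induction.

Finally, $T_k\le n_k$ on every path, so Lemma 2 gives $\mathsf E\gtrsim\tilde N_k^{-\alpha}$. ∎
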